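# On Rank Similarity with Several Outcomes: A Dictatorship Theorem and the Variation of Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what rank similarity (RS) can mean when a binary treatment affects several outcomes. We consider closed classes of smooth invertible maps between potential outcomes that are invariant to location and common scale, and that can smoothly fit small perturbations of a normal distribution. Suppose such a class does not depend on the units of the separate outcomes. Under monotone selection, we show that a binary instrument identifies it for all complier densities if and only if it is *recursive*: the outcomes have a fixed order, and each is ranked conditionally on those before it. If closure under composition replaces unit invariance, the same holds after a linear change of coordinates. We then show that the ordinal classes closed under composition are block recursive, and we find the smallest number of instrument values that can identify each block-recursive model with smooth complier densities. Outside the recursive case, this number depends only on the last block. When that block is a single outcome, three values suffice in every dimension under a relevance condition.

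## 1 Introduction

This paper characterizes the versions of rank similarity (RS) that identify treatment effects on a vector of outcomes. With one outcome, RS says that a single increasing map carries the treated outcome distribution to the untreated one for every compliance type. A binary instrumental variable (IV) reveals this map among compliers, and the map then delivers quantile treatment effects for the whole population (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017). Han and Xu (2025) ask two questions about this argument. What characterizes RS? And how much IV variation is needed once it is relaxed? For a scalar outcome, they relate RS to the preservation of stochastic dominance, and they derive bounds that tighten as the IV takes more values.

We take up both questions when treatment changes several outcomes and the dependence among them, such as wages, hours and health. The word "increasing" then has no agreed meaning. One candidate is the triangular map of Rosenblatt (1952) and Knothe (1957), which is related to the recursive models of Chesher (2003). It requires an ordering of the outcomes. Another is the optimal transport map, which needs no ordering. It underlies the ranks of Chernozhukov et al. (2017) and the causal models of Gunsilius (2023), Torous et al. (2024) and De Sousa Ribeiro et al. (2025). But it changes when one outcome is measured in different units, and a composition of two such maps need not be one. One would like a definition with none of these defects.

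Our main result, Theorem 2.1, shows that under regularity and flexibility conditions there is none. A class of maps that is identified by a binary IV and is free of units must be triangular in one fixed order. The first outcome is then a dictator. It satisfies scalar RS on its own, and the other outcomes have no say in its counterfactual. Giving up unit invariance in favor of closure under composition only replaces the outcomes by linear combinations of them.

The proof of the first statement parallels that of Arrow (1951). Identification allows influence in at most one direction between any two outcomes. Fitting a change in their dependence requires at least one. Fitting a three-way interaction then excludes Condorcet cycles. A rescaling argument turns this first-order information into an exact restriction on every map in the class. No group structure, convexity or optimality property is assumed.

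We next ask what a richer IV buys. Theorem 3.1 shows that the ordinal classes closed under composition are, up to signs, exactly the block-recursive ones. Theorem 3.2 shows that a model with any nontrivial block needs $\max\{3,b+1\}$ IV values, where $b$ is the size of the *last* block. Simultaneity in earlier blocks therefore costs only one extra value, however many outcomes it involves. Theorem 3.3 makes this constructive when $b=1$.

Several earlier results are close to ours. De Lara and Ganassali (2025) compare three particular families of maps as counterfactual models. Bogachev et al. (2005) study the existence and uniqueness of triangular maps, so the sufficiency half of Theorem 2.1 is known; our contribution is necessity. Carlier et al. (2010) show that extreme rescaling drives optimal transport maps to triangular ones, an idea that our proof also uses. Braun et al. (2026) describe nonidentification of counterfactual maps by the group that preserves a family of conditional distributions. They show that $K+1$ sufficiently different distributions identify a map in dimension $K$. In linear Gaussian models, Drton et al. (2011) and Dettling et al. (2023) relate identification to the absence of cycles and of two-cycles, respectively. The matrix step in Theorem 3.1 is in the spirit of Borevich (1976), and its approximation step resembles results for invertible networks (Teshima et al., 2020). Athey and Imbens (2006) and Roth and Sant'Anna (2023) use invariance to assess identifying assumptions for a scalar outcome.

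Our results concern identification through smooth invertible maps. They do not cover the noisy mappings of Han and Xu (2025), or restrictions on selection such as that of Chernozhukov et al. (2026).

Section 2 sets out the model and treats the binary IV. Section 3 treats richer IVs. Appendix A contains the proofs.

## 2 The Model and Identification with a Binary Instrument

### 2.1 Framework

Let $Y_1,Y_0\in\mathbb R^K$ be the potential outcomes, with $K\ge2$. Treatment is $D=h(Z,\eta)\in\{0,1\}$, where $\eta$ is the unobserved type and $Z$ has support $\{z_1,\dots,z_L\}$, $L\ge 2$. We observe $(Y_D,D,Z)$. Covariates are held fixed and omitted.

**Assumption Z.** *For $d\in\{0,1\}$, $Z\perp(Y_d,\eta)$. Selection is monotone: $h(z_\ell,\eta)\le h(z_{\ell+1},\eta)$. The always-takers and each complier group $\{h(z_\ell,\eta)<h(z_{\ell+1},\eta)\}$ have positive probability. In each complier group, $Y_1$ has a positive density on $\mathbb R^K$.*

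Let $f_\ell$ and $g_\ell$ be the distributions of $Y_1$ and $Y_0$ in complier group $\ell\le L-1$. The data identify them, together with the type shares, the law of $Y_1$ for always-takers and the law of $Y_0$ for never-takers (Imbens and Rubin, 1997).

A *map* is a $C^\infty$ diffeomorphism of $\mathbb R^K$. We write $\nabla T$ for its Jacobian matrix and $T_\#f$ for the distribution of $T(Y)$ when $Y\sim f$. Maps converge when they and all their derivatives converge uniformly on compact sets.

**Definition 2.1** (Rank Similarity). *Let $\mathcal M$ be a class of maps. RS holds relative to $\mathcal M$ if, for some $T\in\mathcal M$, the vectors $T(Y_1)$ and $Y_0$ have the same distribution given $\eta$.*

For instance, let $Y_d=q(d,U_d)$ with $q(d,\cdot)$ a diffeomorphism, and let the rank vectors $U_0$ and $U_1$ have the same law given $\eta$. Then $T=q(0,\cdot)\circ q(1,\cdot)^{-1}$. The class $\mathcal M$ records what replaces the monotonicity of $q$.

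**Definition 2.2.** *The densities $f_1,\dots,f_{L-1}$ identify $\mathcal M$ if any $T,\tilde T\in\mathcal M$ with $T_\#f_\ell=\tilde T_\#f_\ell$ for all $\ell$ are equal.*

When this holds, we recover $T$. Applying $T$ to always-takers and $T^{-1}$ to never-takers gives the laws of $Y_0$ and $Y_1$ in each compliance group, and hence all average and quantile treatment effects.

When it fails, give always-takers a treated density $p$ with $T_\#p\ne\tilde T_\#p$, and give never-takers the treated density $f_1$. The two maps then generate the same data but different counterfactual distributions for the treated.

### 2.2 Motivation and Key Conditions

Preservation of stochastic dominance, the guiding property in Han and Xu (2025), is very restrictive here. A map that preserves multivariate dominance for all pairs of distributions is nondecreasing in every argument. By Harris's inequality, it cannot turn independent outcomes into negatively correlated ones. We therefore start from other properties of scalar RS.

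**Assumption R** (Regularity). *The class $\mathcal M$ contains the identity and every map that is a limit of its members. If $T\in\mathcal M$, then $y\mapsto aT(cy+u)+u'$ belongs to $\mathcal M$ for all scalars $a,c>0$ and vectors $u,u'$.*

The next assumption says that the model can explain small effects on compliers. Let $\gamma$ be the standard normal density on $\mathbb R^K$, and let $\xi\sim\gamma$. A *test path* is a family of densities $g_\varepsilon$, for $\varepsilon$ near zero, of one of two kinds:

- $N(0,\Sigma_\varepsilon)$, where $\Sigma_\varepsilon$ is smooth in $\varepsilon$ and $\Sigma_0=I$;
- $(1+\varepsilon\psi)\gamma$, where $\psi$ is smooth, $\psi$ and each of its derivatives are bounded, and $E\psi(\xi)=0$.

**Assumption F** (Flexibility). *For each test path and all small $\varepsilon\neq0$, there is $T_\varepsilon\in\mathcal M$ with $T_{\varepsilon\#}\gamma=g_\varepsilon$. These maps can be chosen so that $v_\varepsilon=(T_\varepsilon-\mathrm{id})/\varepsilon$ satisfies:*

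*(i) $v_\varepsilon\to v$ and $\nabla v_\varepsilon\to\nabla v$ locally uniformly as $\varepsilon\to0$, for some vector field $v$ that is the same from both sides;*

*(ii) $E\|v_\varepsilon(\xi)\|^2$ is bounded.*

Assumption F plays the role of Arrow's unrestricted domain, but only near one distribution. Its differentiability requirement is of the kind used for delta-method inference.

We consider three further properties, all of which scalar RS has.

**Condition U** (Unit invariance). *If $T\in\mathcal M$, then $\Lambda\circ T\circ\tilde\Lambda\in\mathcal M$ for all positive diagonal matrices $\Lambda,\tilde\Lambda$.*

**Condition O** (Ordinal invariance). *If $T\in\mathcal M$, then $\phi\circ T\circ\tilde\phi\in\mathcal M$ for all maps $\phi,\tilde\phi$ that transform each coordinate separately and increasingly.*

**Condition C** (Composition). *If $T,\tilde T\in\mathcal M$, then $T\circ\tilde T\in\mathcal M$.*

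Condition U says that rescaling one component of a potential outcome does not affect whether ranks are similar. Condition O strengthens this to nonlinear changes of scale. Condition C makes similarity transitive across treatment states.

### 2.3 Characterization of the RS Condition

Let $\mathbb B$ be the group of lower triangular matrices with positive diagonal.

**Definition 2.3.** *A map $T$ is recursive if $\nabla T(y)\in\mathbb B$ for all $y$. Thus $T_k$ depends only on $y_1,\dots,y_k$ and increases in $y_k$.*

**Lemma 2.1.** *The class of recursive maps satisfies Assumptions R and F and Conditions U, O and C. Every positive density identifies it.*

*Proof.* See Appendix A.1. ∎

**Theorem 2.1.** *Let $\mathcal M$ satisfy Assumptions R and F.*

*(a) Under Condition U, the following are equivalent:*

1. *every positive density identifies $\mathcal M$;*
2. *the density $\gamma$ identifies $\mathcal M$;*
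3. *after one fixed reordering of the outcomes, every $T\in\mathcal M$ is recursive.*

*(b) Under Condition C, statements 1 and 2 are each equivalent to the existence of an invertible matrix $M$ such that $M\circ T\circ M^{-1}$ is recursive for every $T\in\mathcal M$.*

*When these equivalent statements hold, the linear members of $\mathcal M$ are exactly $\mathbb B$ in the new coordinates.*

*Proof.* See Appendices A.2 and A.3. ∎

The order in part (a) is common to all maps in the class and all points in the outcome space. It cannot be chosen from the data, and it cannot differ between high and low earners.

Call $\mathcal M$ *symmetric* if $\Pi\circ T\circ\Pi^{-1}\in\mathcal M$ for every $T\in\mathcal M$ and every permutation matrix $\Pi$.

**Corollary 2.1.** *Suppose $\mathcal M$ satisfies Assumptions R and F and is identified by $\gamma$.*

*(i) Under Condition U, there is a fixed outcome for which RS relative to $\mathcal M$ implies scalar RS, and $\mathcal M$ is not symmetric.*

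*(ii) Under Condition C with $K\ge3$, $\mathcal M$ is not symmetric.*

*Proof.* See Appendix A.4. ∎

**Remark 2.1.** Dropping closedness does not give a usable way out. Suppose $\mathcal M$ meets the other hypotheses of either part of Theorem 2.1 but lacks the stated recursive form. Its closure meets all the hypotheses. Hence there are $T_n,\tilde T_n\in\mathcal M$ with distinct limits $T,\tilde T$ and $T_\#\gamma=\tilde T_\#\gamma=g$. Since $g(T_n(y))|\det\nabla T_n(y)|\to\gamma(y)$, Scheffé's lemma gives $T_{n\#}\gamma\to g$ in total variation, and likewise for $\tilde T_n$. In the construction after Definition 2.2, the two data distributions therefore merge while the counterfactuals stay apart. No estimator of the counterfactual distribution is then uniformly consistent.

**Remark 2.2.** The theorem also applies to changes-in-changes with vector outcomes (Athey and Imbens, 2006; Torous et al., 2024). There $f_1$ and $g_1$ are the control group's distributions in the two periods, and $T$ is the common time trend.

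### 2.4 Illustrative Examples

**Example 1** (The order matters). Let $K=2$ and $f_1=\gamma$. Let $g_1$ be centered normal with unit variances and correlation $\rho$. The two orders give
$$
T(y)=\big(y_1,\ \rho y_1+\sqrt{1-\rho^2}\,y_2\big),\qquad \tilde T(y)=\big(\sqrt{1-\rho^2}\,y_1+\rho y_2,\ y_2\big).
$$
If always-takers have treated mean $(0,1)$, their average effect on the first outcome is $0$ under $T$ and $-\rho$ under $\tilde T$.

**Example 2** (Optimal transport). Maps that are gradients of convex functions form a symmetric class that satisfies Assumption R. Every positive density identifies it (McCann, 1995). Its linear members are the symmetric positive definite matrices, so Conditions U and C both fail. One might try to restore Condition U by standardizing the outcomes first. By Theorem 2.1, any such repair that satisfies Assumptions R and F is either recursive or not identified by $\gamma$.

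**Example 3** (A Condorcet cycle). Let $K=3$. Take the affine maps whose matrix has a positive diagonal and at most one other nonzero entry, located at $(2,1)$, $(3,2)$ or $(1,3)$. This class satisfies Assumption R and Condition U. It is identified by $\gamma$, because the covariance matrix reveals the position of that entry and then the whole matrix. Yet no single order makes all its members recursive. Thus Assumption F cannot be deleted.

## 3 Identification with Richer Instruments

### 3.1 Block-Recursive Models

Let $\mathcal I=(I_1,\dots,I_r)$ be an ordered partition of the outcomes, relabeled so that the blocks are consecutive. Let $\mathbb B_{\mathcal I}$ be the group of block lower triangular matrices whose diagonal blocks have positive determinant. Define
$$
\mathcal R_{\mathcal I}=\{T:\nabla T(y)\in\mathbb B_{\mathcal I}\text{ for all }y\}.
$$
Outcomes in the same block may be mixed nonlinearly, and each block may depend on earlier ones. This class is a group. It contains the recursive maps, and it satisfies Assumptions R and F and Conditions O and C. Up to signs, no other class does.

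**Theorem 3.1.** *Let $\mathcal M$ satisfy Assumptions R and F and Conditions O and C. Then $\mathcal R_{\mathcal I}\subseteq\mathcal M$ for some ordered partition $\mathcal I$, and every member of $\mathcal M$ lies in $\mathcal R_{\mathcal I}$ after the signs of some of its components are reversed.*

*Proof.* See Appendix A.5. ∎

Under these conditions, one cannot allow only a little feedback between two outcomes. Allowing any amount allows every orientation-preserving mixing of them.

### 3.2 The Number of Instrument Values

Call a density *regular* if it is positive and smooth, and it and all its derivatives decay faster than any power. Let $L^*(\mathcal I)$ be the smallest $L\ge2$ such that some regular $f_1,\dots,f_{L-1}$ identify $\mathcal R_{\mathcal I}$. With fewer values, identification fails for every choice of regular complier densities.

**Theorem 3.2.** *Let $b=|I_r|$ be the size of the last block. Then*
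$$
L^*(\mathcal I)=\begin{cases}2,&\text{if every block is a singleton},\\ \max\{3,\ b+1\},&\text{otherwise.}\end{cases}
$$

*Proof.* See Appendix A.6. ∎

Ten fully simultaneous outcomes thus need eleven IV values. If we add an eleventh outcome that forms a last block by itself, three values can suffice.

To see why, let $b=1$ and write $y=(w,x)\in\mathbb R^{K-1}\times\mathbb R$. Then $T(w,x)=(T_W(w),T_X(w,x))$. Let $F_{d\ell}(\cdot|w)$ be the conditional distribution function of the last component of $Y_d$ given the others, in complier group $\ell\in\{1,2\}$. Define the conditional probability–probability curve
$$
C_d(u|w)=F_{d2}\big(F_{d1}^{-1}(u|w)\,\big|\,w\big),\qquad u\in(0,1).
$$
This curve is identified, and increasing transformations of $x$ do not change it. It can therefore label a point $w$ of any dimension across treatment states.

**Assumption V** (Relevance). *The function $w\mapsto C_1(\cdot|w)$ is one-to-one outside a null set.*

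**Theorem 3.3.** *Let $L=3$ and $b=1$. Under Assumptions Z and V, $(f_1,f_2)$ identifies $\mathcal R_{\mathcal I}$. If RS holds with $T\in\mathcal R_{\mathcal I}$, then for almost every $w$,*
$$
C_0(\cdot|T_W(w))=C_1(\cdot|w),\qquad T_X(w,x)=F_{01}^{-1}\big(F_{11}(x|w)\,\big|\,T_W(w)\big).\tag{3.1}
$$
*Moreover, every pair of regular densities is a limit in total variation of pairs of positive densities that satisfy Assumption V.*

*Proof.* See Appendix A.7. ∎

Assumption V involves only identified objects, but it has content. For example, it fails when $f_1$ and $f_2$ are normal with a common covariance matrix.

## Appendix A: Proofs

Let $E_{ij}$ be the matrix with a one in position $(i,j)$ and zeros elsewhere. Let $\mathcal H$ be the set of matrices $A$ such that $y\mapsto Ay$ belongs to $\mathcal M$. Under Assumption R, $\mathcal H$ is closed in the group of invertible matrices.

For $T\in\mathcal M$ and any point $y^0$, the maps $y\mapsto[T(y^0+\delta y)-T(y^0)]/\delta$ belong to $\mathcal M$. They converge to $y\mapsto\nabla T(y^0)y$ as $\delta\downarrow0$. Hence
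$$
\nabla T(y)\in\mathcal H\quad\text{for all }T\in\mathcal M,\ y\in\mathbb R^K.\tag{A.1}
$$
If $\gamma$ identifies $\mathcal M$, then also
$$
A,\tilde A\in\mathcal H\ \text{ and }\ AA'=\tilde A\tilde A'\quad\Longrightarrow\quad A=\tilde A.\tag{A.2}
$$

### A.1 Proof of Lemma 2.1

The group $\mathbb B$ is closed among invertible matrices and contains the positive diagonal matrices. By the chain rule, the recursive maps form a group and satisfy R, U, O and C.

For identification, it suffices to show that a recursive $S$ preserving a positive density $f$ is the identity. Suppose $S$ fixes the first $k-1$ coordinates. For almost every value of these coordinates, $S_k$ is an increasing function of $y_k$ that preserves its conditional law. The conditional distribution function is strictly increasing, so $S_k=y_k$. Continuity and induction give $S=\mathrm{id}$.

It remains to verify F. For a normal path, use the Cholesky factor of $\Sigma_\varepsilon$, which is smooth in $\varepsilon$.

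For $g_\varepsilon=(1+\varepsilon\psi)\gamma$, let $G_{\varepsilon k}$ be the conditional distribution function of coordinate $k$ given the earlier ones. With $\Phi$ the standard normal distribution function, define the Rosenblatt map by
$$
R_{\varepsilon k}(y)=\Phi^{-1}\big(G_{\varepsilon k}(y_k|y_1,\dots,y_{k-1})\big).
$$
This map is recursive, carries $g_\varepsilon$ to $\gamma$, is smooth in $(\varepsilon,y)$, and equals the identity at $\varepsilon=0$. Hence $T_\varepsilon=R_\varepsilon^{-1}$ satisfies F(i).

Each conditional density equals the standard normal density times $1+O(\varepsilon)$, uniformly. The log odds of $G_{\varepsilon k}$ and of $\Phi$ therefore differ by $O(\varepsilon)$, uniformly. The derivative of $\log[\Phi/(1-\Phi)]$ is bounded away from zero, so $\sup_y\|R_\varepsilon(y)-y\|=O(\varepsilon)$. This gives F(ii). ∎

### A.2 Proof of Theorem 2.1(a)

Lemma 2.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2. By Condition U, $\mathcal H$ is invariant under left and right multiplication by positive diagonal matrices.

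*Step 1: opposite shears cannot coexist.* Let $i\ne j$ and $s\in\{-1,1\}$. We claim that $I+sE_{ij}$ and $I+sE_{ji}$ are not both in $\mathcal H$. Divide row $i$ of the first matrix and row $j$ of the second by $\sqrt2$. The resulting matrices are distinct, and both satisfy
$$
AA'=I+\tfrac{s}{\sqrt2}(E_{ij}+E_{ji}).
$$
The claim follows from (A.2).

*Step 2: a small entry can be magnified.* Let $A_n\in\mathcal H$ converge to $I$, and fix $i\neq j$. Suppose $a_n=(A_n)_{ij}$ is nonzero with sign $s$, and all off-diagonal entries of $A_n$ are $O(|a_n|)$. We claim that $I+sE_{ij}\in\mathcal H$.

Let $\Lambda_n$ be diagonal, with entry $|a_n|^{-1/2}$ at $i$, entry $|a_n|^{1/2}$ at $j$, and ones elsewhere. The matrix $\Lambda_nA_n\Lambda_n^{-1}\in\mathcal H$ has the same diagonal as $A_n$, and its $(i,j)$ entry is $s$. Every other off-diagonal entry is $O(|a_n|^{1/2})$. Closedness gives the claim.

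*Step 3: the outcomes are ordered.* For $i\ne j$, write $j\to i$ if both $I+E_{ij}$ and $I-E_{ij}$ lie in $\mathcal H$. By Step 1, $j\to i$ excludes $i\to j$.

Let $v$ be the vector field of any test path. By (A.1),
$$
\nabla T_\varepsilon(y)=I+\varepsilon\nabla v(y)+o(\varepsilon)\in\mathcal H .
$$
If $\partial_jv_i(y)\ne0$ at some $y$, then Step 2, applied with $\varepsilon\downarrow0$ and with $\varepsilon\uparrow0$, gives $j\to i$. Thus, for $j\neq i$,
$$
v_i\text{ does not depend on }y_j\text{ unless }j\to i.\tag{A.3}
$$

Fix a set $J$ of two or three outcomes. Use the test path with $\psi(y)=\prod_{j\in J}\sin y_j$. Since $T_\varepsilon(\xi)$ has density $(1+\varepsilon\psi)\gamma$,
$$
E\left[\frac{\psi(T_\varepsilon(\xi))-\psi(\xi)}{\varepsilon}\right]=E\psi(\xi)^2>0.
$$
The function $\psi$ is Lipschitz, so F(ii) makes the integrand uniformly integrable. Fatou's lemma gives $E\|v(\xi)\|^2<\infty$. Letting $\varepsilon\to0$, we obtain
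$$
\sum_{i\in J}E\Big[v_i(\xi)\cos\xi_i\prod_{j\in J\setminus\{i\}}\sin\xi_j\Big]>0 .
$$
The $i$th term vanishes if $v_i$ does not depend on $y_j$ for some $j\in J\setminus\{i\}$, because the coordinates of $\xi$ are independent and $E\sin\xi_j=0$. By (A.3), some $i\in J$ therefore satisfies $j\to i$ for all other $j\in J$.

For pairs, this shows that any two outcomes are joined by exactly one arrow. For triples, it excludes cycles of length three. Hence $\to$ is a linear order. Relabel the outcomes so that $j\to i$ exactly when $j<i$. Step 1 now gives
$$
I+sE_{ij}\notin\mathcal H\qquad\text{for }i<j,\ s\in\{-1,1\}.\tag{A.4}
$$

*Step 4: $\mathcal H\cap\mathbb B$ is open and closed in $\mathcal H$.* Closedness is clear. For $t\ge1$, conjugation by $\mathrm{diag}(t^{-1},\dots,t^{-K})$ multiplies entry $(i,j)$ by $t^{j-i}$. It expands the entries above the diagonal and contracts those below.

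Suppose $A_n\in\mathcal H$ converge to $I$ and none is lower triangular. Let $\delta_n\to0$ be the largest absolute off-diagonal entry of $A_n$. Conjugate with the $t_n\ge1$ for which the largest absolute entry above the diagonal becomes $\delta_n$. The new matrices lie in $\mathcal H$, and all their off-diagonal entries are at most $\delta_n$ in absolute value. Along a subsequence, this maximum is attained at a fixed position above the diagonal, with a fixed sign. Step 2 then contradicts (A.4).

Thus some open neighborhood $\mathcal N$ of $I$ satisfies $\mathcal H\cap\mathcal N\subseteq\mathbb B$. Now take any $A\in\mathcal H\cap\mathbb B$. Divide its rows by their diagonal entries and conjugate with a large $t$. This fixed rescaling sends $A$, and hence a neighborhood of $A$, into $\mathcal N$. The rescaling and its inverse preserve both $\mathcal H$ and $\mathbb B$. Openness follows.

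Since $\mathbb R^K$ is connected, (A.1) now implies that any $T\in\mathcal M$ with $\nabla T(0)\in\mathbb B$ is recursive.

*Step 5: $\mathcal H=\mathbb B$.* Let $A\in\mathbb B$ have unit diagonal. Define $A_\varepsilon\in\mathbb B$ to have unit diagonal and entries $\varepsilon^{i-j}A_{ij}$ for $i>j$. Then $N(0,A_\varepsilon A_\varepsilon')$ is a test path.

Its maps satisfy $\nabla T_\varepsilon(0)\to I$, so by Step 4 they are recursive for small $\varepsilon$. By Lemma 2.1, $T_\varepsilon(y)=A_\varepsilon y$. For $\varepsilon>0$, $A_\varepsilon$ is conjugate to $A$ by a positive diagonal matrix. Hence $A\in\mathcal H$, and Condition U gives $\mathbb B\subseteq\mathcal H$.

Finally, let $A\in\mathcal H$. The Cholesky factor of $AA'$ lies in $\mathbb B\subseteq\mathcal H$, so it equals $A$ by (A.2). Thus $\mathcal H=\mathbb B$, and (A.1) gives statement 3. ∎

### A.3 Proof of Theorem 2.1(b)

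Under Condition C, the set $\mathcal G=\{A\in\mathcal H:A^{-1}\in\mathcal H\}$ is a closed matrix group. Let $\mathfrak g$ be its Lie algebra and $\mathcal G^0$ its identity component. The following lemma does not use identification.

**Lemma A.1.** *Under Assumptions R and F and Condition C, the map $N\mapsto N+N'$ sends $\mathfrak g$ onto the symmetric matrices.*

*Proof.* Fix a symmetric matrix $Q$ and use the path $N(0,I+\varepsilon Q)$. For every real $t$ and every $y$,
$$
[\nabla T_{t/n}(y)]^n\to\exp(t\nabla v(y)).
$$
By (A.1) and Condition C, these limits lie in $\mathcal H$. Hence $\nabla v(y)\in\mathfrak g$.

Let $N=E[v(\xi)\xi']$. If a matrix $P$ is orthogonal to $\mathfrak g$, then $\sum_{i,j}P_{ij}\partial_jv_i\equiv0$. Integrate this identity against $\gamma(y)\chi(y/n)$, where $\chi$ is a smooth compactly supported function equal to one near zero. Integrate by parts and let $n\to\infty$. Since $v\in L^2(\gamma)$, we get $\sum_{i,j}P_{ij}N_{ij}=0$. Thus $N\in\mathfrak g$.

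By Assumption F, $v_\varepsilon$ is bounded in $L^2(\gamma)$ and converges pointwise, so it converges weakly to $v$. Expanding $E[T_\varepsilon(\xi)T_\varepsilon(\xi)']=I+\varepsilon Q$ then gives $N+N'=Q$. ∎

Sufficiency in part (b) follows from Lemma 2.1 after a change of coordinates. For necessity, suppose $\gamma$ identifies $\mathcal M$.

The group $\mathcal G^0$ acts on positive definite matrices by $\Sigma\mapsto A\Sigma A'$. These transformations are isometries of the Riemannian metric $\mathrm{tr}[(\Sigma^{-1}d\Sigma)^2]$. By Lemma A.1, the orbit of $I$ contains a ball around $I$. It therefore contains a ball of the same radius around each of its points, so it is open and closed. By connectedness, the action is transitive. Then (A.2) gives $\mathcal H=\mathcal G^0$ and shows that every stabilizer is trivial. In particular, $\dim\mathfrak g=K(K+1)/2$.

A compact subgroup fixes a positive definite matrix, by averaging. So $\mathcal G^0$ has no nontrivial compact subgroup. If $\mathfrak g$ were not solvable, its Levi decomposition would supply a subalgebra isomorphic to $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$. Its representation on $\mathbb R^K$ integrates to $SL_2(\mathbb R)$ or $SU(2)$, and the image of a circle subgroup would be a nontrivial compact subgroup of $\mathcal G^0$. Hence $\mathfrak g$ is solvable.

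By Lie's theorem, in some real basis $\mathfrak g$ is block lower triangular with blocks of size one or two. On each block of size two, it acts through complex scalars, a space of real dimension two. If there are $n_2$ such blocks, counting entries gives
$$
\dim\mathfrak g\le K(K+1)/2-n_2 .
$$
So $n_2=0$, and $\mathfrak g$ consists of all lower triangular matrices in this basis. Thus $\mathcal H=M^{-1}\mathbb BM$ for some $M$, and (A.1) completes the proof. ∎

### A.4 Proof of Corollary 2.1

(i) After reordering, $T_1$ is an increasing function of $y_1$ alone. It carries the law of the first treated outcome to that of the first untreated outcome for every type. This is scalar RS. Also, $\mathcal H=\mathbb B$ is not invariant under exchanging two coordinates.

(ii) If $\mathcal M$ were symmetric, every permutation matrix would normalize $\mathcal H=M^{-1}\mathbb BM$. That group has exactly one invariant subspace of each dimension, so all permutation matrices would be triangular in one real basis. A finite group of real triangular matrices is abelian, since its commutators are unipotent and of finite order. The permutation group is not abelian when $K\ge3$. ∎

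### A.5 Proof of Theorem 3.1

*Step 1: the linear members.* Define $\mathcal G$ and $\mathfrak g$ as in Appendix A.3. By Condition O, $\mathcal G$ contains the positive diagonal matrices. Conjugation by these matrices scales the $E_{ij}$, $i\neq j$, by distinct nontrivial characters. Hence $\mathfrak g$ is spanned by the diagonal matrices and some of the $E_{ij}$.

Write $j\preceq i$ if $E_{ij}\in\mathfrak g$. This relation is reflexive. It is complete by Lemma A.1. It is transitive because $[E_{ij},E_{jk}]=E_{ik}$ for $i\ne k$. It therefore defines an ordered partition $\mathcal I$, and $\mathcal G^0=\mathbb B_{\mathcal I}\supseteq\mathbb B$.

By the Bruhat decomposition, any $A\in\mathcal H$ can be written as $B_1PB_2$, with $B_1,B_2\in\mathbb B$ and $P$ a signed permutation matrix. Then $P\in\mathcal H$. As $P$ has finite order, $P^{-1}\in\mathcal H$, so $A\in\mathcal G$.

Thus $A$ normalizes $\mathfrak g$. The invariant subspaces of $\mathfrak g$ form a chain, so $A$ preserves each of them and is block lower triangular. By (A.1), every $T\in\mathcal M$ has block lower triangular Jacobians. The determinant of each diagonal block is continuous and nonzero, so its sign is constant. Reversing one component in each negative block puts $T$ in $\mathcal R_{\mathcal I}$.

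*Step 2: elementary maps.* Fix $i$ and let $e_i$ be the $i$th unit vector. Let
$$
\lambda(y)=y_i+\sum_{j\preceq i,\ j\ne i}c_jy_j ,
$$
and let $\chi:\mathbb R\to\mathbb R$ be smooth with compact support. For small $|\delta|$, the map
$$
y\mapsto y+\delta\chi(\lambda(y))e_i\tag{A.5}
$$
belongs to $\mathcal M$. Indeed, it is the conjugate of the coordinatewise map $y\mapsto y+\delta\chi(y_i)e_i$ by the element of $\mathbb B_{\mathcal I}$ that replaces $y_i$ with $\lambda(y)$.

Consider a finite sum
$$
u_t(y)=\sum_a\alpha_a(t)\chi_a(\lambda_a(y))e_{i_a},\qquad t\in[0,1],\tag{A.6}
$$
of such fields, with smooth coefficients $\alpha_a$. This field and each of its derivatives are bounded. Composing the maps (A.5) with $\delta=\alpha_a(k/n)/n$ gives $\mathrm{id}+u_{k/n}/n+O(n^{-2})$, in derivatives of every order. This is an Euler step. By Gronwall's inequality, the composition over $k=0,\dots,n-1$ converges with all derivatives to the time-one flow of $u_t$. That flow therefore lies in $\mathcal M$.

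*Step 3: approximation.* Let $T\in\mathcal R_{\mathcal I}$. Affine maps with matrix in $\mathbb B_{\mathcal I}$ belong to $\mathcal M$, as do their inverses. So we may assume $T(0)=0$ and $\nabla T(0)=I$.

Set $T^t(y)=T(ty)/t$ and $T^0=\mathrm{id}$. This is a smooth path in $\mathcal R_{\mathcal I}$. It is the flow of $\tilde u_t=(\partial_tT^t)\circ(T^t)^{-1}$, whose $i$th component depends only on $t$ and $\{y_j:j\preceq i\}$.

Fix a compact set, and a cube containing all its trajectories in the interior. On $[0,1]$ times this cube, approximate $\tilde u$ and any finite number of its derivatives by a polynomial field with the same pattern of dependence. As $(c_j)$ varies, the powers $\lambda(y)^n$ span the homogeneous polynomials of degree $n$ in $\{y_j:j\preceq i\}$; this follows by expanding in $(c_j)$. Hence the polynomial field agrees on the cube with a field of the form (A.6).

Flows depend continuously on their vector fields. Thus members of $\mathcal M$ approximate $T$ on any compact set, to any order. Closedness gives $T\in\mathcal M$. ∎

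### A.6 Proof of Theorem 3.2

Let $m=L-1$. Since $\mathcal R_{\mathcal I}$ is a group, $f_1,\dots,f_m$ identify it exactly when the identity is its only member that preserves all of them. Lemma 2.1 settles the case of singleton blocks. Assume from now on that some block has at least two outcomes. Write $y=(w,x)\in\mathbb R^{K-b}\times\mathbb R^b$.

*Step 1: $m\ge2$ is necessary.* The marginals of a regular density $f_1$ are regular. Its Rosenblatt map $R$, defined as in Appendix A.1, is therefore a smooth recursive map with $R_\#f_1=\gamma$. Let $P\neq I$ rotate two coordinates in the same block. Then $R^{-1}\circ P\circ R$ is a nontrivial member of $\mathcal R_{\mathcal I}$ that preserves $f_1$.

*Step 2: $m\ge b$ is necessary.* Suppose $1\le m\le b-1$, and set $\rho_\ell=f_\ell/f_1$. Choose a point at which the rank of $\{\nabla_x\rho_\ell\}_{\ell\ge2}$ is maximal. This rank is at most $b-2$. Select a maximal independent subfamily there. By maximality of the rank, it spans all the $\nabla_x\rho_\ell$ throughout a neighborhood. Add coordinate functions to obtain $s_1,\dots,s_{b-2}$ with independent $x$-gradients at the point.

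Let $\chi$ be smooth and compactly supported in that neighborhood, with $\nabla_x\chi$ independent of these gradients at the point. Define $u(y)\in\mathbb R^b$ by
$$
u(y)'a=\det\big(\nabla_xs_1,\dots,\nabla_xs_{b-2},\nabla_x\chi,\ a\big),\qquad a\in\mathbb R^b.
$$
Then $u$ is smooth, compactly supported and not identically zero. It is orthogonal to each $\nabla_x\rho_\ell$. Also $\mathrm{div}_xu=0$, because the rows of the cofactor matrix of a Jacobian are divergence free. Hence
$$
\mathrm{div}_x(f_\ell u/f_1)=\rho_\ell\,\mathrm{div}_xu+u'\nabla_x\rho_\ell=0\qquad\text{for all }\ell.
$$
The flow of $(0,u/f_1)$ therefore preserves every $f_\ell$. It lies in $\mathcal R_{\mathcal I}$ and is nontrivial.

*Step 3: $m=\max\{2,b\}$ is sufficient.* Let $n=K-b$ and
$$
c(w,x_1)=\frac1{2(n+1)}\Big[\tanh x_1+\sum_{k=1}^{n}\Phi(w_k)(\tanh x_1)^{2k+1}\Big].
$$
This function is odd and strictly increasing in $x_1$, and $|c|<1/2$. Take the regular densities
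$$
f_1=\gamma,\qquad f_2=(1+c)\gamma,\qquad f_\ell=\big(1+\tfrac12\tanh x_{\ell-1}\big)\gamma\quad(3\le\ell\le m).
$$
Let $S=(S_W,S_X)\in\mathcal R_{\mathcal I}$ preserve them. The change-of-variables formula shows that $S$ preserves each ratio $f_\ell/f_1$. Since $S$ preserves $\gamma$, both $S_W$ and each $S_X(w,\cdot)$ preserve the standard normal law.

It follows that $c(w,\zeta)$ and $c(S_W(w),\zeta)$ have the same law when $\zeta\sim N(0,1)$. Both are continuous and strictly increasing in $\zeta$, so they are the same function. Comparing coefficients gives $S_W(w)=w$.

Preservation of the ratios now shows that $S$ fixes $x_1,\dots,x_{m-1}$. Thus $S$ moves at most the last coordinate. The last diagonal block of $\nabla S$ has positive determinant, so $S$ is recursive. Lemma 2.1 gives $S=\mathrm{id}$. ∎

### A.7 Proof of Theorem 3.3

For $T\in\mathcal R_{\mathcal I}$, the inverse is also block recursive. Hence $T_W$ is a diffeomorphism, and each $T_X(w,\cdot)$ is an increasing bijection. If $T_\#f_\ell=g_\ell$ for $\ell=1,2$, then for almost every $w$,
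$$
F_{0\ell}\big(T_X(w,x)\,\big|\,T_W(w)\big)=F_{1\ell}(x|w)\qquad\text{for all }x.
$$
These conditional distribution functions are continuous and strictly increasing, which gives (3.1).

If $S\in\mathcal R_{\mathcal I}$ preserves $f_1$ and $f_2$, the same calculation gives $C_1(\cdot|S_W(w))=C_1(\cdot|w)$ almost everywhere. Diffeomorphisms preserve null sets, so Assumption V and continuity give $S_W=\mathrm{id}$. Then $S$ is recursive, and it is the identity by Lemma 2.1.

For the last claim, let $f_1,f_2$ be regular and set $n=K-1$. Choose distinct $u_1,\dots,u_{2n+1}\in(0,1)$. Choose smooth functions $\chi_k$, compactly supported in $(0,1)$, with $\chi_k(u_l)=\mathbf 1(k=l)$. Let $\tau(w)=(\tanh w_1,\dots,\tanh w_n)'$. For $\delta\in(0,1)$ and $\theta=(\theta_1,\dots,\theta_{2n+1})$ with $\theta_k\in\mathbb R^n$, set
$$
C^\theta(u|w)=(1-\delta)C_1(u|w)+\delta\Big[u+\sum_k\chi_k(u)\,\theta_k'\tau(w)\Big].
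$$
For small $\theta$, the bracket is a distribution function on $[0,1]$ with positive density. Keep $f_1$ and the $w$-marginal of $f_2$, and replace $F_{12}(x|w)$ by $C^\theta(F_{11}(x|w)|w)$. The new second density is positive and within $\delta$ of $f_2$ in total variation. The new pair has curve $C^\theta$.

Consider the triples $(w,\tilde w,\theta)$ with $w\ne\tilde w$ and $C^\theta(u_k|w)=C^\theta(u_k|\tilde w)$ for all $k$. These are $2n+1$ smooth equations. Their derivative in $\theta$ has full rank, because $\tau(w)\ne\tau(\tilde w)$. The solutions thus form a manifold of dimension $\dim\theta-1$, whose projection onto $\theta$ is a null set. For almost every small $\theta$, the new pair satisfies Assumption V. Since $\delta$ is arbitrary, the claim follows. ∎
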